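# Affine arithmetic across a branch: the number of zonotopes in invariants of stable linear loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many zonotopes are needed to bound a stable linear loop with two branches, taken in any order. Suppose that the branches differ by a map of rank $m$, and that without inputs the state is asymptotically halved every $\tau$ iterations along all paths. For fixed $\tau\ge2$ and large $m$, an inductive invariant needs $m^{\tau/2-1+o(1)}$ zonotopes in the worst case, and this many suffice whatever the number of variables. Ellipsoids obey the same law, and linear or second-order cone constraints save at most a square root. With the $\ell_p$ norm, no disjunction is needed if $\tau<\max(p,2)$, and this threshold is sharp. We also give a deterministic scheme on affine forms that bounds every such loop, with an unrolling that depends only on $m$ and $\tau$.

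**Keywords.** Abstract interpretation, zonotopes, join operators, switched systems

## 1 Introduction

Wherever two paths of a numerical program meet, a static analyzer must decide whether to merge them. Keeping all paths apart takes exponential time. Merging them loses precision, and in a loop this loss is fed back, so that a stable program may seem to diverge.

Goubault and Putot [1] built an abstract domain on affine arithmetic, in which a join is a perturbation of the affine forms. They showed that, after enough unrolling, it bounds every stable linear recursive filter. The body of such a filter has a single path. Finer joins have been designed since [2, 3, 4], but it has remained unclear what any join can achieve when the body contains a conditional. The same paper asks what would be gained with $\ell_p$ norms, and with the Lorentz cone.

The best general bound known to us comes from control theory. A loop with two branches and $d$ variables, whose state has half-life $\tau$, has an invariant made of about $d^{\tau/2}$ ellipsoids [5]. It is also known that one ellipsoid may fail [6], and that the complexity of several kinds of Lyapunov functions is unbounded over stable systems [7]. In this article we lower the exponent, replace $d$ by the rank of the conditional, and prove that the resulting bound is optimal.

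**Contributions.** We consider linear loops over the reals, with two branches that may be taken in any order. The *rank* $m$ is at most the number of variables assigned in the conditional. It is at most 1 for a filter of any order that switches between two sets of coefficients. In the first three results, $\tau$ is fixed and $m$ grows.

- For $\tau\ge2$, the worst-case number of zonotopes in a smallest invariant is $m^{\tau/2-1+o(1)}$, and likewise for ellipsoids. The upper bound is reached by merging paths *at random*. The lower bound holds for every join operator, every unrolling and any number of noise symbols.
- One tuple of $\ell_p$ forms always suffices when $\tau<\max(p,2)$, and does not always suffice when $\tau>\max(p,2)$. For zonotopes, the critical contraction rate is thus $1/\sqrt2$.
- For $\tau\ge2$, consider invariants described by linear or second-order cone constraints, with auxiliary variables and unions. The worst-case number of constraints lies between $m^{\tau/4-1/2-o(1)}$ and $m^{\tau/4+o(1)}$. The lower bound covers intervals, octagons, templates, polyhedra, constrained zonotopes, ellipsoids and all their combinations.
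- For all $m,\tau\ge1$, a deterministic scheme on ordinary affine forms finds an invariant with at most $2(64m\tau)^{2\tau}$ zonotopes. This extends the completeness theorem of [1] to loops with a branch, with an unrolling that is independent of the order and of the transients.

**Contents.** Section 2 describes the programs and the domains. Section 3 explains why the rank is the relevant parameter. Section 4 constructs the invariants. Section 5 proves the lower bounds and collects the size bounds in Theorem 18. Section 6 discusses earlier work and open questions.

## 2 Problematic

We write $|\cdot|$ for the Euclidean norm and its operator norm, $\mathbb B$ for the cube $[-1,1]^d$, and $\preceq$ for the semidefinite order. Logarithms are in base 2.

### 2.1 A class of loops with a branch

We study the following programs, where `x` and `e` are vectors of $\mathbb R^d$:

```
x[*] = input(-1,1);
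while (true) { [1]
  e[*] = input(-1,1);
  if (?) x = A0*x + B0*e;
  else   x = A1*x + B1*e; }
```

The test `?` may have either outcome at each iteration. This is exact for a test on an independent input, and is a sound abstraction of a test on the state. For a word $w=\sigma_1\dots\sigma_t$ over $\{0,1\}$, of length $|w|=t$, put $A_w=A_{\sigma_t}\cdots A_{\sigma_1}$.

**Definition 1.** The *order* of the loop is $d$. Its *rank* is the rank of the block matrix $(A_1-A_0\ \ B_1-B_0)$. It has *half-life* $\tau>0$ if there is a constant $\kappa$ such that
$$|A_w|\le\kappa\rho^{|w|}\quad\text{for all }w,\qquad\text{where }\rho=2^{-1/\tau}.\tag{1}$$
An *invariant* is a bounded set $S\supseteq\mathbb B$ such that $A_\sigma S+B_\sigma\mathbb B\subseteq S$ for $\sigma=0,1$.

A loop is *stable* if it has a half-life, that is, if the joint spectral radius of $A_0,A_1$ is less than 1. The constant $\kappa$ measures transients and may be arbitrarily large. Throughout, $m\ge1$ is an upper bound on the rank.

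**Example 2.** Take a recursive filter of order $d$ whose coefficients are chosen at each step between two sets. Both branches shift the stored outputs in the same way, and they differ only in the new output. The rank is therefore at most 1.

### 2.2 Affine forms and constrained sets

A tuple of affine forms is an expression $c+G\varepsilon$, where $\varepsilon$ is a vector of noise symbols.

**Definition 3.** Let $1\le p<\infty$, and let $p'$ be the conjugate exponent. An *$\ell_p$-set* is a set $\{c+G\varepsilon:\|\varepsilon\|_{p'}\le1\}$, with any finite number of noise symbols.

A *conic set of size $R\ge1$* is the projection of a set defined by linear equations and by $R$ constraints $|z_l|\le\zeta_l$. Here $\zeta_l$ is a real affine function, and $z_l$ is an affine map into a space of any dimension. The size of a finite union of conic sets is the sum of their sizes.

On an $\ell_p$-set, the linear expression $\langle u,x\rangle$ has radius $\|G^Tu\|_p$. The $\ell_1$-sets are the zonotopes, and they include the joint concretizations of the perturbed forms of [1]. The $\ell_2$-sets are the ellipsoids. We put $\bar p=\max(p,2)$.

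An ellipsoid is a conic set of size 1. A polytope with $R$ facets or $R$ vertices has size $R$, and so has a zonotope with $R$ generators. Sizes add under intersections and Minkowski sums.

## 3 Joins as perturbations of small rank

We measure a state by its effect on all continuations of the program. This is the classical norm of Rota and Strang [8]. It serves only in the proofs.

**Definition & Lemma 4.** Under (1), let $\|x\|=\sup_w\rho^{-|w|}|A_wx|$. This is a norm, and
$$|x|\le\|x\|\le\kappa|x|,\qquad\|A_\sigma x\|\le\rho\|x\|.$$

*Proof.* The first inequality comes from the empty word, the second from (1), and the third from the words that begin with $\sigma$. $\Box$

For a set $S$ we write $\|S\|=\sup_{x\in S}\|x\|$.

The sets reached along different paths have dimension up to $d$. But affine forms share their noise symbols, so that we can subtract them, and the differences lie in a small space. Let $W$ be the image of $(A_1-A_0\ \ B_1-B_0)$. Put $V_0=\{0\}$ and $V_{t+1}=A_0V_t+W$.

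**Lemma 5.** We have $\dim V_t\le tm$ and $A_\sigma V_t\subseteq V_{t+1}$. From the same state and with the same inputs, the states reached along a word of length $t$ and along $0^t$ differ by an element of $V_t$.

*Proof.* The first two claims follow from $\dim W\le m$ and from $A_\sigma=A_0+(A_\sigma-A_0)$. For the third, let $x_t$ be the state along the given word and $y_t$ the difference. Then
$$y_{t+1}=A_0y_t+(A_\sigma-A_0)x_t+(B_\sigma-B_0)e_t,$$
and we conclude by induction. $\Box$

All paths of length $t$ can thus be joined by keeping the forms of one path and adding at most $tm$ fresh symbols. Joins that preserve affine relations in this way were suggested in [1, Section 5.1] and developed in [4].

When only the existence of invariants is at stake, inputs can be ignored.

**Lemma 6.** Let $\mathcal K$ be a finite family of compact convex sets, symmetric about 0 and with nonempty interior, and let $\mu>1$. Suppose that for all $K\in\mathcal K$ and all $\sigma$, some $K'\in\mathcal K$ contains $\mu A_\sigma K$. Then $\bigcup_{K}\lambda K$ is an invariant for all large $\lambda$. If each $K$ is a limit of centered $\ell_p$-sets, some invariant is a union of $\#\mathcal K$ $\ell_p$-sets. This applies to ellipsoids, for every $p$.

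*Proof.* For large $\lambda$, each $\lambda K$ contains $\mathbb B$, and each $\lambda(1-1/\mu)K'$ contains both sets $B_\sigma\mathbb B$. Then $A_\sigma\lambda K+B_\sigma\mathbb B\subseteq\lambda K'$.

The hypothesis survives, with $\sqrt\mu$ in place of $\mu$, when each $K$ is replaced by a symmetric convex set lying between $K$ and $\sqrt\mu K$. Finally, $|u|^p$ is proportional to the mean of $|\langle g,u\rangle|^p$ over unit vectors $g$. Finite sums approximate this mean uniformly for $|u|=1$, so ellipsoids are limits of $\ell_p$-sets. $\Box$

The next statement restates a construction of Protasov [9] and of Blondel and Nesterov [10]. Section 5 will show that it cannot be improved.

**Proposition 7.** A loop of half-life $\tau<\bar p$ has an invariant that is a single $\ell_p$-set.

*Proof.* Choose $\mu>1$ with $2(\mu\rho)^{\bar p}<1$. The series
$$h(u)^{\bar p}=\sum_w\mu^{\bar p|w|}\,\|A_w^Tu\|_{\bar p}^{\bar p}$$
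converges uniformly on bounded sets, and $\mu\,h(A_\sigma^Tu)\le h(u)$. The body $K$ with support function $h$ therefore satisfies $\mu A_\sigma K\subseteq K$. It is an ellipsoid if $p\le2$, and a limit of $\ell_p$-sets otherwise. Apply Lemma 6. $\Box$

## 4 Iteration schemes and their convergence

### 4.1 Iterating on the perturbation

We unroll the loop $q$ times and join its $2^q$ paths. Along a word $w$ of length $q$, the state $x$ becomes $A_wx+U_we$, where $e\in\mathbb B^q$ collects the inputs. Write $P=A_0^q$, $U=U_{0^q}$ and $r=\dim V_q$.

The scheme guesses the $r$ vectors that carry the fresh symbols of the join. This leaves a loop with a single path, whose invariant is computed as in [11]. The guess is then checked, and corrected by an exchange step, as for barycentric spanners [12].

**Definition 8.** The *$q$-scheme* starts from an orthonormal basis $g_1,\dots,g_r$ of $V_q$ and repeats the following steps.

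1. Let $D=\mathbb B+U\mathbb B^q+\sum_i[-2g_i,2g_i]$. Find the least $j_0\ge1$ with $P^{j_0}D\subseteq\frac12\mathbb B$, and let $X=2\sum_{0\le j<j_0}P^jD$.
2. For each word $w$ of length $q$, form the zonotope $Y_w=(A_w-P)X+(U_w-U)\mathbb B^q$, which lies in $V_q$.
3. If all points of all $Y_w$ have their coordinates in the basis $(g_i)$ within $[-2,2]$, return the images of $X$ along the words of length less than $q$. Otherwise, pick such a point $y$ with $i$-th coordinate outside $[-2,2]$, and replace $g_i$ by $y$.

Each test amounts to computing $\ell_1$ norms of affine forms. The point $y$ is obtained from the signs of their coefficients.

**Theorem 9.** Consider a loop of rank at most $m$ that satisfies (1). If $2^{q/\tau}\ge32qm$, the $q$-scheme returns an invariant made of $2^q-1$ zonotopes. It uses $2^q\,\mathrm{poly}(d,q,\log(\kappa\beta))$ operations on real numbers, where $\beta$ bounds the Euclidean norm on $\mathbb B$, $B_0\mathbb B$ and $B_1\mathbb B$. For $\tau\ge1$ one may take $q=\lceil2\tau\log(64m\tau)\rceil$.

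*Proof.* Since $2P^{j_0}D\subseteq\mathbb B\subseteq D$, we have $PX+D\subseteq X$. Also $\mathbb B\subseteq X$. When the scheme stops, each $Y_w$ lies in $\sum_i[-2g_i,2g_i]$, and so
$$A_wX+U_w\mathbb B^q\subseteq PX+U\mathbb B^q+Y_w\subseteq PX+D\subseteq X.$$
The returned union is therefore an invariant.

Let $C=q\kappa\beta$, which bounds $\|\mathbb B\|$ and every $\|U_w\mathbb B^q\|$. We claim that $\|g_i\|\le5C$ at all times. This holds initially. If it holds at the start of a round, then $\|D\|\le2C+10qmC$ and $\|X\|\le4\|D\|$. Since $\rho^q\le1/(32qm)$,
$$\|Y_w\|\le2\rho^q\|X\|+2C\le\frac{8(2C+10qmC)}{32qm}+2C\le5C.$$
This proves the claim.

The $r$-dimensional volume spanned by the $g_i$ starts at 1, more than doubles at each exchange, and never exceeds $(5C)^r$. So there are at most $r\log(5C)$ exchanges. In each round $j_0=O(\log(2+rC))$, and each of the $2^q$ zonotopes has polynomially many generators.

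For the last value of $q$, we have $q\le15m\tau^2$ and $2^{q/\tau}\ge(64m\tau)^2\ge32qm$. $\Box$

*Remark.* The same proof treats a body with $k$ paths. One takes for $W$ the sum of the images of the differences between paths, with $m\ge\dim W$, and there are then $k^q$ words.

### 4.2 Merging paths at random

To reach the optimal number of disjuncts, we must merge some paths before the end of the unrolled body. We use a trace partitioning [13] that is drawn without looking at the program.

**Definition 10.** Let $1\le M\le2^q$ and $\ell=\lceil\sqrt q\,\rceil$. We build partitions $\mathcal P_t$ of $\{0,1\}^t$ for $0\le t\le q$, starting from the trivial one. To obtain $\mathcal P_{t+1}$, form the sets $C\sigma$ for $C\in\mathcal P_t$ and $\sigma\in\{0,1\}$. If $\ell$ divides $t+1$, throw these sets independently and uniformly into $M$ buckets, and merge those that share a bucket.

Each $\mathcal P_t$ has at most $M2^\ell$ classes, and each $C\sigma$ lies in a class of $\mathcal P_{t+1}$.

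We use the following case of the matrix Chernoff bound [14, Theorem 1.1]. Let $X_i$ be independent random $r\times r$ matrices with $0\preceq X_i\preceq\lambda I$ and $\sum_i\mathbb EX_i\preceq\lambda I$. For $\omega\ge6$, the probability that $\sum_iX_i\not\preceq\omega\lambda I$ is at most $r(e/\omega)^\omega\le r2^{-\omega}$.

**Lemma 11.** Let $Q_w$, for $w\in\{0,1\}^q$, be $r\times r$ matrices with $0\preceq Q_w\preceq I$ and $\sum_wQ_w\preceq MI$. With probability at least $63/64$, every class $C\in\mathcal P_q$ satisfies
$$\sum_{w\in C}Q_w\preceq(6+2q+\log r)^\ell\,I.$$

*Proof.* Put $\omega=6+2q+\log r$. We maintain the following property, in which $\lambda=\omega^i$ after $i$ rounds of merging:
$$\sum_{a\in C}Q_{ab}\preceq\lambda I\qquad\text{for all }C\in\mathcal P_t\text{ and }b\in\{0,1\}^{q-t}.$$
It holds for $t=0$, and passing from $C$ to $C0$ and $C1$ preserves it.

Consider a round of merging at time $t$, and fix a bucket and a suffix $b$. Given the earlier rounds, the new sum consists of independent terms bounded by $\lambda I$. Its mean is $M^{-1}\sum_aQ_{ab}\preceq I$. So the property fails for some bucket and suffix with probability at most $M2^{q-t}r2^{-\omega}\le2^{-6-t}$. These probabilities add up to at most $1/64$, and there are at most $\ell$ rounds. $\Box$

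**Proposition 12.** Fix $\tau\ge2$. Every loop of rank at most $m$ and half-life $\tau$ has an invariant made of at most $m^{\tau/2-1+o(1)}$ $\ell_p$-sets, for any $p$. Moreover, for some $q$ with $2^q\le m^{\tau/2+o(1)}$, there is a positive definite $Z$ such that
$$A_wZA_w^T\preceq Z/2\qquad\text{whenever }|w|=q.\tag{2}$$
The terms $o(1)$ depend only on $m$ and $\tau$.

*Proof.* Fix $\eta>0$, and put
$$q=\Big\lceil\tfrac\tau2(1+\eta)\log m\Big\rceil,\qquad M=\lceil2^q/m\rceil,\qquad\Lambda=(6+2q+\log(qm))^\ell.$$
Then $\rho^{2q}\le m^{-1-\eta}$, while $q$, $\Lambda$ and $2^\ell$ are $m^{o(1)}$. For large $m$ we thus have
$$384\,\Lambda mq^3\rho^{2q}\le1.\tag{3}$$

*Reference part and perturbation.* Let $\Delta=A_1-A_0$. For $Z\succeq0$, define matrices that depend linearly on $Z$:
$$N_t=(1+1/q)^tA_0^tZ(A_0^t)^T,\qquad Q_\emptyset=0,\qquad Q_{a\sigma}=A_\sigma Q_aA_\sigma^T+(q+1)\Delta N_{|a|}\Delta^T.$$
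By Lemma 5, the image of $Q_a$ lies in $V_{|a|}$. The inequality $|x+y|^2\le(1+1/q)|x|^2+(q+1)|y|^2$ gives
$$A_\sigma N_tA_\sigma^T\preceq N_{t+1}+(q+1)\Delta N_t\Delta^T.$$
To a class $C\in\mathcal P_t$ we attach $F_C=N_t+\sum_{a\in C}Q_a$. For $t=0$ this is $Z$. If $C'$ is the class that contains $C\sigma$, then, as $C$ is nonempty,
$$A_\sigma F_CA_\sigma^T\preceq F_{C'}.\tag{4}$$

*Choice of $Z$.* For $Q\succeq0$, let $E(Q)$ be the image of the Euclidean unit ball by $Q^{1/2}$, and let $\nu(Q)=\|E(Q)\|^2$. This is the maximum of $y^TQy$ over the unit ball of the dual norm, so $\nu$ is subadditive. The map $\Delta$ has norm at most $2\rho$ for $\|\cdot\|$. For $|w|=q$, the matrix $Q_w$ is a sum of $q$ terms, which gives
$$\nu(Q_w)\le q(q+1)\cdot12\rho^{2q}\nu(Z)\le24q^2\rho^{2q}\nu(Z).\tag{5}$$

John's theorem [15] says that a symmetric convex body $K$ of dimension $r$ lies in a centered ellipsoid contained in $\sqrt rK$. Apply it to the unit ball of $\|\cdot\|$ in $V_q$, and thicken the ellipsoid slightly. We obtain a positive definite $J$ with $\nu(J)\le2qm$, such that
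$$Q\preceq\nu(Q)J\quad\text{for every }Q\succeq0\text{ with image in }V_q.\tag{6}$$

Now consider the linear map
$$\mathcal L(Z)=12\,PZP^T+\frac{4\Lambda}M\sum_{|w|=q}Q_w,\qquad P=A_0^q.$$
It preserves positive semidefiniteness. By (5) and (3), it multiplies $\nu$ by at most $108\Lambda mq^2\rho^{2q}\le1/2$. Hence $Z=\sum_{i\ge0}\mathcal L^i(J)$ converges, and
$$Z=J+\mathcal L(Z),\qquad\nu(Z)\le4qm.$$

*Closing the cycle.* For this $Z$, (5) and (3) give $\nu(Q_w)\le1/(4\Lambda)$. By (6) and the equation for $Z$,
$$4\Lambda Q_w\preceq Z,\qquad4\Lambda\sum_wQ_w\preceq MZ,\qquad N_q\preceq3PZP^T\preceq Z/4.$$
The matrices $4\Lambda Z^{-1/2}Q_wZ^{-1/2}$ are supported on a common subspace of dimension at most $qm$, so Lemma 11 applies to them. With probability at least $63/64$, all $C\in\mathcal P_q$ satisfy $\sum_{w\in C}Q_w\preceq Z/4$, and hence $F_C\preceq Z/2$. Together with (4), this proves (2).

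It remains to make the inclusions strict. Let $\lambda=\max(1,|A_0|^2,|A_1|^2)$, and take $\delta>0$ with $\delta\lambda^qI\preceq Z/4$. For $C\in\mathcal P_t$ with $0<t<q$, replace $F_C$ by $(4/3)^{t/q}(F_C+\delta\lambda^tI)$. The ellipsoids of these matrices, together with $E(Z)$, satisfy Lemma 6 with $\mu^2=(4/3)^{1/q}$. Their number is at most $qM2^\ell\le m^{(1+\eta)\tau/2-1+o(1)}$, and $\eta$ was arbitrary. $\Box$

Once the partitions are drawn, the conditions on the ellipsoids are linear matrix inequalities. They can be written down without knowing the norm $\|\cdot\|$.

### 4.3 Using constraints

With constraints, the second half of the unrolled body can be described by its future instead of its past.

**Proposition 13.** Fix $\tau\ge2$. Every loop of rank at most $m$ and half-life $\tau$ has a conic invariant of size at most $m^{\tau/4+o(1)}$.

*Proof.* Take $q$ and $Z$ as in (2). Put $E=E(Z)$, $\mu=2^{1/(2q)}$ and $\tilde A_\sigma=\mu A_\sigma$. Then $\tilde A_wE\subseteq E$ for $|w|=q$. Choose $\lambda\ge1$ with $\tilde A_\sigma E\subseteq\lambda E$, and define
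$$K_t=\mathrm{conv}\bigcup_{|w|=t}\tilde A_wE\quad(t\le q/2),$$
$$K_t=\{x\in\lambda^tE:\tilde A_wx\in E\text{ whenever }|w|=q-t\}\quad(q/2<t\le q).$$
We have $\tilde A_\sigma K_t\subseteq K_{t+1}$ and $K_q=K_0=E$. So $K=K_0+\dots+K_{q-1}$ satisfies $\mu A_\sigma K\subseteq K$, and Lemma 6 applies.

A point of the first kind of set is a sum $\sum_w\tilde A_wx_w$ with $|Z^{-1/2}x_w|\le\zeta_w$ and $\sum_w\zeta_w=1$. This takes $2^t$ constraints. The second kind takes $2^{q-t}+1$. In total, $K$ has size $O(2^{q/2})$. $\Box$

## 5 Loops that have no small invariant

Our loops produce many almost orthogonal vectors, and then test them against linear forms that are small on all of them. A simple set containing these vectors will behave like a Euclidean ball, on which the tests are large.

### 5.1 Many vectors from few variables

We use two classical facts on matrices with independent centered Gaussian entries of variance $1/n$.

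- **(G1)** [16] The singular values of such an $n\times s$ matrix, with $s\le n$, are within $(\sqrt s+t)/\sqrt n$ of 1, except with probability $2e^{-t^2/2}$.
- **(G2)** [17] There is a constant $C_0\ge1$ with the following property. If such a matrix has $n$ columns and at least $C_0n$ rows $f_j$, then, with probability tending to 1 as $n$ grows, the mean over $j$ of $|\langle f_j,g\rangle|$ is at least $|g|/(2\sqrt n)$ for all $g$.

Fix $\tau>2$ and let $m$ be large. Put
$$n=\Big\lfloor\frac m{\log^2m}\Big\rfloor,\qquad L=\Big\lfloor\tau\log\frac{\sqrt n}{\log^5n}\Big\rfloor,\qquad s=\Big\lfloor\frac n{36L^3}\Big\rfloor,\qquad\Gamma=\log^4n.$$
Let $2^k$ be the least power of 2 above $C_0n$. Then $2^L=n^{\tau/2-o(1)}$, $L\ge k+2$ and $n/s=O(\log^3n)$. We write $\mathbf 1_j$ for the standard basis vectors of $\mathbb R^{2^k}$.

**Lemma 14.** Let $1\le h\le L-k$. There are matrices $G_{t,\sigma}$ with $n$ rows, for $1\le t\le h$, such that the $N=2^{k+h}$ vectors
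$$v_{j,a}=G_{h,a_h}\cdots G_{1,a_1}\mathbf 1_j\qquad(a\in\{0,1\}^h)$$
satisfy
$$\tfrac12|c|\le\Big|\sum_ic_iv_i\Big|\le2|c|\tag{7}$$
for every $c$ with at most $s$ nonzero entries. Here $i$ ranges over the pairs $(j,a)$.

*Proof.* We iterate the usual proof of the restricted isometry property [18]. The vectors $\mathbf 1_j$ satisfy (7) with both constants equal to 1. If a family satisfies (7) with some constants, so does the doubled family of all $(v,0)$ and $(0,v)$.

Apply to the doubled family a Gaussian matrix $(G_{t,0}\ \ G_{t,1})$. At most $2^{Ls}$ subspaces are spanned by $s$ of its vectors. Use (G1) on each of them, with deviation parameter $2\sqrt{Ls}$. Since $2\cdot2^{Ls}e^{-2Ls}<1$, some matrix changes all lengths in these subspaces by a relative amount of at most $3\sqrt{Ls/n}\le1/(2L)$. After at most $L$ such steps, the constants are still within $[1/2,2]$. $\Box$

A *cycle* of length $L'\le L$ is a list of spaces $E_0=\mathbb R^n,E_1,\dots,E_{L'}=E_0$, of dimension at most $2^k$, with two linear maps from each space to the next. It defines a loop without inputs on $E_0\oplus\dots\oplus E_{L'-1}$, in which $A_\sigma$ applies the map numbered $\sigma$ to each summand. The order of this loop, and hence its rank, is at most $L2^k\le m$.

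Along a word of length $L'$, the component in $E_0$ is multiplied by the product of the corresponding maps. In our cycles every such product has the form $\Gamma vf^T$, with $v$ and $f$ taken from two families such that
$$|\langle v,f\rangle|\le8\sqrt{L/n}\quad\text{for all pairs}.\tag{8}$$
On each summand, $A_w$ is a product of complete turns, with fewer than $L'$ maps on each side. Each further turn contributes a factor of at most $8\Gamma\sqrt{L/n}\le2^{-L/\tau}$. So the loop has half-life $\tau$.

Both cycles contain $k$ *selection steps* on $\mathbb R^{2^k}$. At the $t$-th one, branch $\sigma$ keeps the coordinates whose index has $t$-th binary digit $\sigma$, and sets the others to zero. Along the word that spells $j$, a vector $y$ becomes $y_j\mathbf 1_j$.

### 5.2 Unions of affine forms

**Proposition 15.** Fix $p\ge1$ and $\tau>\bar p$. For large $m$, there are a number $M\ge m^{(\tau-\bar p)/2-o(1)}$ and a loop of rank at most $m$ and half-life $\tau$ with the following property. If each $S_t$ is a union of at most $M$ $\ell_p$-sets, and
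$$S_0\supseteq\mathbb B,\qquad S_{t+1}\supseteq A_0S_t\cup A_1S_t,$$
then $\bigcup_tS_t$ is unbounded.

An invariant gives a constant sequence of this kind. The statement also covers analyses that unroll the loop, or that change their join from one iteration to the next.

*Proof.* Take $h=L-k$ in Lemma 14, so that $N=2^L$. Draw $2^k$ Gaussian vectors $f_j\in\mathbb R^n$ as in (G2). Each $\langle v_i,f_j\rangle$ has standard deviation at most $2/\sqrt n$, and there are at most $2^{2L}$ pairs. So (8) and the conclusion of (G2) hold together for some choice.

The cycle first maps $x$ to $(\langle f_j,x\rangle)_j$, as part of its first step. It performs the $k$ selection steps and then the $h$ steps $G_{t,\sigma}$, the last of which is scaled by $\Gamma$. Its products are the maps
$$x\mapsto\Gamma\langle f_j,x\rangle\,v_{j,a}.$$

Let $M=\lfloor N/s^{\bar p/2}\rfloor$. Let $S$ and $S'$ be the projections on $E_0$ of $S_t$ and $S_{t+L}$. Put $t_j=\max_{x\in S}|\langle f_j,x\rangle|$, and let $\theta^p$ be the mean of the $t_j^p$. Define $\theta'$ likewise from $S'$. We show that $\theta'\ge2\theta$. This suffices, since $\theta>0$ at time 0.

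Write $S'$ as a union of at most $M$ $\ell_p$-sets. For the $l$-th one, let $\mathcal G_l$ list its center and the columns of its matrix, and put
$$H_l(u)^p=\sum_{g\in\mathcal G_l}|\langle g,u\rangle|^p.$$
The maximum of $|\langle u,x\rangle|$ over this set lies between $H_l(u)$ and $2H_l(u)$. Taking $u=f_j$, averaging over $j$, and using (G2) with Jensen's inequality, we get
$$\sum_{g\in\mathcal G_l}|g|^p\le(2\sqrt n\,\theta')^p.\tag{9}$$

For each $i=(j,a)$, one of the two points $\pm\Gamma t_jv_i$ belongs to $S'$. Assign $i$ to a set of the union that contains this point, and let $I_l$ collect the indices assigned to the $l$-th set. For $i\in I_l$, we have $2H_l(v_i)\ge\Gamma t_j|v_i|^2\ge\Gamma t_j/4$. Therefore
$$\sum_l\sum_{i\in I_l}H_l(v_i)^p\ge N(\Gamma\theta/8)^p.\tag{10}$$

By (7), for any vector $g$, any $s$ of the numbers $\langle g,v_i\rangle^2$ add up to at most $4|g|^2$. So the $s$ largest terms $|\langle g,v_i\rangle|^p$ add up to at most $s^{\bar p/2}(2|g|/\sqrt s)^p$, by Hölder's inequality if $p\le2$ and directly otherwise. Each remaining term is at most $(2|g|/\sqrt s)^p$. With (9), the left side of (10) is thus at most
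$$\sum_l\big(\#I_l+s^{\bar p/2}\big)\big(4\theta'\sqrt{n/s}\big)^p\le2N\big(4\theta'\sqrt{n/s}\big)^p.$$
It follows that $\theta'\ge\Gamma\theta/(64\sqrt{n/s})$, which exceeds $2\theta$ for large $m$. $\Box$

### 5.3 Constrained sets

For the second cycle, take $h=\lfloor(L-k)/2\rfloor$ in Lemma 14, so that $N=n^{\tau/4+1/2-o(1)}$. Put $f_i=Gv_i$, where $G$ is an $n\times n$ Gaussian matrix with entries of variance $1/n$.

Each $\langle v_i,f_{i'}\rangle$ has standard deviation between $1/(4\sqrt n)$ and $4/\sqrt n$. Call the pair *small* if $|\langle v_i,f_{i'}\rangle|<1/(128\sqrt n)$. This has probability at most $1/40$. By Markov's inequality, (G1) and a union bound, we can fix an invertible $G$ such that $|G|\le3$, (8) holds, and at most $1/16$ of the pairs are small.

A *Lorentz cone* is a set $\{(\zeta,z):|z|\le\zeta\}$, of any dimension. The half-line is included.

**Lemma 16.** Let $I_0$ and $J_0$ be sets of $N/2$ indices, and let $\varsigma_i=\pm1$. Suppose that
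$$1-\tfrac\Gamma2\langle\varsigma_iv_i,f_j\rangle=\sum_{l=1}^R\langle a_i^l,b_j^l\rangle\qquad(i\in I_0,\ j\in J_0),$$
where, for each $l$, the vectors $a_i^l$ and $b_j^l$ lie in a common Lorentz cone. If $m$ is large, then $R>N/(8s)$.

*Proof.* The signs affect none of the properties above, so we absorb them into the $v_i$. Write $\mathbb E$ for the mean over $I_0$, over $J_0$, or over both. Put $N'=N/2$ and $\phi_{ij}=\langle v_i,f_j\rangle$.

*An averaging estimate.* Let $\alpha_i\ge0$ have mean at most $\alpha$, with $\alpha_i\le\alpha N'/s$ for all $i$. Let $a_i$ be vectors with $|a_i|\le\sqrt2\alpha_i$. We claim that
$$|\mathbb E\,a_i\otimes v_i|\le\alpha\sqrt{8/s}.\tag{11}$$
Indeed, the weights $s\alpha_i/(\alpha N')$ lie in $[0,1]$ and have sum at most $s$. They form a convex combination of indicators of sets of size at most $s$. On such a set, (7) applied coordinate by coordinate gives $|\sum_i(a_i/\alpha_i)\otimes v_i|\le\sqrt{8s}$, where terms with $\alpha_i=0$ are read as zero. This proves (11). Since $|G|\le3$, it also holds for the $f_j$, with an extra factor 3.

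*Normalization.* Fix $l$. If $\mathbb Ea_i^l$ lies on the boundary of the cone, all $a_i^l$ lie on one ray. We may then replace the $l$-th term by a product of two nonnegative scalars. Otherwise, an automorphism $\Phi$ of the cone sends $\mathbb Ea_i^l$ to the axis. We apply $\Phi$ to the $a_i^l$ and $(\Phi^T)^{-1}$ to the $b_j^l$, which stay in the cone by self-duality.

Let $\alpha_i^l,\beta_j^l$ be the first coordinates of the resulting vectors, and $\alpha^l,\beta^l$ their means. We now have $|a_i^l|\le\sqrt2\alpha_i^l$, $|b_j^l|\le\sqrt2\beta_j^l$ and $\mathbb E\langle a_i^l,b_j^l\rangle=\alpha^l\beta^l$.

*Removal of heavy indices.* Suppose that $R\le N/(8s)=N'/(4s)$. For each $l$, at most $s$ indices $i$ satisfy $\alpha_i^l>\alpha^lN'/s$. Remove all of these, for all $l$, and do the same in $J_0$. The remaining sets $I$ and $J$ each have at least $3N'/4$ elements. Let $\chi$ be the indicator of $I\times J$.

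By (11) and the Cauchy–Schwarz inequality,
$$\big|\mathbb E\,\chi\,\langle a_i^l,b_j^l\rangle\,\phi_{ij}\big|=\big|\langle\mathbb E\,1_I\,a_i^l\otimes v_i,\ \mathbb E\,1_J\,b_j^l\otimes f_j\rangle\big|\le\frac{24}s\,\alpha^l\beta^l.$$
With constant scalars in place of the $a_i^l$ and $b_j^l$, the same estimate gives $|\mathbb E\chi\phi|\le24/s$ and $|\mathbb E\phi|\le24/s$. Summing over $l$, we obtain
$$\Big|\mathbb E\,\chi\,\big(1-\tfrac\Gamma2\phi\big)\phi\Big|\le\frac{24}s\,\mathbb E\big(1-\tfrac\Gamma2\phi\big)\le\frac{24}s\Big(1+\frac{12\Gamma}s\Big),$$
and therefore
$$\frac\Gamma2\,\mathbb E\chi\phi^2\le\frac{48}s+\frac{288\,\Gamma}{s^2}.$$

The set $I\times J$ holds at least $9/16$ of the pairs of $I_0\times J_0$, and the small pairs make up at most $1/4$. Hence $\mathbb E\chi\phi^2\ge2^{-16}/n$. As $s^2/n$ tends to infinity, we conclude that $\Gamma=O(n/s)=O(\log^3n)$. This contradicts $\Gamma=\log^4n$. $\Box$

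**Proposition 17.** Fix $\tau>2$. For large $m$, there is a loop of rank at most $m$ and half-life $\tau$ for which every invariant that is a finite union of conic sets has size at least $m^{\tau/4-1/2-o(1)}$.

*Proof.* The cycle applies $G^T$ as part of its first step. Its first $h$ steps apply the matrices $G_{t,\sigma}^T$, for $t=h,\dots,1$. Then come the $k$ selection steps, and the $h$ steps $G_{t,\sigma}$, the last of which is scaled by $\Gamma$. Its length is $2h+k\le L$, and its products are the maps
$$x\mapsto\Gamma\langle f_{j,b},x\rangle\,v_{j,a}\qquad(a,b\in\{0,1\}^h).$$

Let $S$ be the projection on $E_0$ of an invariant of size $R$. It is stable under these maps, and is again a union of conic sets of total size $R$. Put
$$t_j=\sup\{|\langle f_{j,b},x\rangle|:x\in S,\ b\in\{0,1\}^h\},$$
which is positive and finite. Choose $\theta>0$ and split the indices $j$ into two halves, with $t_j\ge\theta$ on the upper half and $t_j\le\theta$ on the lower half. Let $I_0$ and $J_0$ be the sets of pairs whose first index is in the upper and in the lower half, respectively.

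For each $i\in I_0$, the set $S$ contains a point $x_i=\Gamma\lambda_iv_i$ with $|\lambda_i|\ge\theta/2$. For each $j\in J_0$, the affine function $\psi_j=1-\langle f_j,\cdot\rangle/\theta$ is nonnegative on $S$.

We now factorize the matrix $\psi_j(x_i)$, following [19, 20]. Consider one nonempty conic set of the union. If a constraint is tight at all its feasible points, the vectors $(\zeta_l,z_l)$ form a convex subset of the boundary of the cone, and so lie on one ray. That constraint can be replaced by linear equations and at most one linear inequality that is not always tight. After these replacements, averaging yields a point at which all constraints are strict.

By conic duality [21], a strictly feasible conic program that is bounded below has an optimal dual solution with the same value. On the feasible set, we therefore have
$$\psi_j=\gamma_j+\sum_l\langle(\zeta_l,z_l),b_j^l\rangle,$$
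with $\gamma_j\ge0$ and each $b_j^l$ in the corresponding Lorentz cone.

Evaluate this identity at a feasible point above $x_i$, in a set of the union that contains $x_i$. Use zero vectors for the cones of the other sets. This writes $\psi_j(x_i)$ as a sum of at most $2R$ terms of the kind allowed in Lemma 16.

Finally, put $\xi_i=\theta/(2|\lambda_i|)\le1$, and let $\varsigma_i$ be the sign of $\lambda_i$. Then
$$\xi_i\psi_j(x_i)+(1-\xi_i)=1-\tfrac\Gamma2\langle\varsigma_iv_i,f_j\rangle,$$
which takes one more term. Lemma 16 gives $2R+1>N/(8s)\ge m^{\tau/4-1/2-o(1)}$. $\Box$

### 5.4 The size of invariants

Consider all loops of rank at most $m$ and half-life $\tau$, of any order. Let $\mathcal N_p(m,\tau)$ be the least number such that each of them has an invariant made of at most that many $\ell_p$-sets. Let $\mathcal C(m,\tau)$ be the least number such that each has an invariant that is a union of conic sets of at most that size.

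**Theorem 18.** Fix $\tau>0$ and $1\le p<\infty$, and let $m$ tend to infinity.

1. If $\tau<\max(p,2)$, then $\mathcal N_p(m,\tau)=1$.
2. If $p\le2\le\tau$, then $\mathcal N_p(m,\tau)=m^{\tau/2-1+o(1)}$.
3. If $2<p<\tau$, then $\mathcal N_p(m,\tau)\ge m^{(\tau-p)/2-o(1)}$.
4. If $\tau\ge2$, then $m^{\tau/4-1/2-o(1)}\le\mathcal C(m,\tau)\le m^{\tau/4+o(1)}$.

*Proof.* Item 1 is Proposition 7. Items 2 and 3 follow from Propositions 12 and 15, and item 4 from Propositions 13 and 17. For $\tau=2$ the lower bounds are trivial. $\Box$

**Example 19.** At contraction rate $0.7$, one zonotope always suffices. At rate $0.9$, the half-life is about $6.58$, and the worst case takes about $m^{2.29}$ zonotopes. One $\ell_7$-set is then always enough, but one $\ell_6$-set is not. At rate $0.99$, some loops need more than $m^{33}$ zonotopes, and more than $m^{16}$ constraints in any polyhedral domain, once $m$ is large. For the filters of Example 2, Theorem 9 gives an unrolling that depends on the rate alone.

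## 6 Conclusion, Related and Future Work

The completeness of affine arithmetic for stable filters extends to stable linear loops with a branch, provided that some paths are kept apart. We have determined the exponent of their number. It is governed by the rank of the conditional, and no choice of join operator can lower it.

The closest earlier work is that of Ahmadi, Jungers, Parrilo and Roozbehani [5]. The ellipsoids of Proposition 12 form a path-complete quadratic Lyapunov function in their sense. Their accuracy guarantees, like those of [10] and of the sum-of-squares method [22], are stated in terms of the order or of the number of matrices. To our knowledge, the dependence on the rank, the random partitions and the matching lower bound are new. Proposition 15 also shows that the threshold obtained from [9, 10] is exact for every $p$, which answers the question of [1] on $\ell_p$ norms for this class of loops.

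Proposition 15 rests on the moment comparisons that govern Euclidean sections of $\ell_p$ spaces [17]. Proposition 17 is a lower bound for approximate extended formulations, in the sense of [23]. In both cases the additional difficulty is that many more than $m$ vectors, and their tests, must be produced by a single pair of matrices of order at most $m$.

Several questions remain. A factor $\sqrt m$ separates the two bounds on $\mathcal C(m,\tau)$, and our lower bound does not cover general semidefinite constraints. The deterministic scheme of Section 4.1 does not reach the optimal exponent. Our hard loops have large rank, so the growth in $\tau$ for scalar filters is still unknown. Finally, a test on the state may exclude some sequences of branches, and an analysis that exploits this could prove loops bounded that are not stable in our sense.
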